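\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\E}{\mathbf{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\caD}{\mathcal{D}}
\newcommand{\caE}{\mathcal{E}}
\newcommand{\caS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\regret}{regret}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Optimal horizon-free regret for online $k$-submodular maximization}
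\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for online $k$-submodular maximization on $n$ elements whose expected $\frac{k}{2k-1}$-regret is $O(n\log k)$, regardless of the number $T$ of rounds.
It applies to monotone functions for all $k\ge2$ and to nonmonotone functions for all $k\ge5$.
The ratio is known to be optimal in these cases, and earlier regret bounds at this ratio grow as $\sqrt T$.
We prove a matching lower bound of $\Omega(\min\{T,n\log k\})$, and show that the optimal $1/2$-regret has the same order for every $k\ge3$.
The main tool is a linear upper bound on a $k$-submodular function whose slack is proportional to the variance of its own coefficients.
\end{abstract}

\section{Introduction}
Many selection problems ask both which elements to choose and which of $k$ types to give to each chosen element.
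Sensor placement with several kinds of sensors and influence maximization with several topics are two examples~\cite{OY15}.
A solution on a ground set $V=[n]$ is then a vector in $(k+1)^V=\{0,1,\dots,k\}^V$, where $0$ means ``not chosen''.
Diminishing returns on this domain are modeled by the \emph{$k$-submodular functions} of Huber and Kolmogorov~\cite{HK12}.

\emph{Online $k$-submodular maximization}, introduced by Soma~\cite{Soma19}, is a game of $T$ rounds.
In round $t$, a player commits to a random $x_t\in(k+1)^V$.
The player then receives a value oracle for a $k$-submodular function $f_t:(k+1)^V\to[0,1]$ and earns $f_t(x_t)$.
Exact maximization is intractable even for one known function, so performance is measured by the \emph{$\alpha$-regret}
\[
\regret_\alpha=\alpha\max_{o\in(k+1)^V}\sum_{t\in[T]}f_t(o)-\sum_{t\in[T]}f_t(x_t).
\]
An \emph{oblivious} adversary chooses all functions in advance.
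An \emph{adaptive} adversary chooses $f_t$ knowing everything that happened before round $t$.

Soma~\cite{Soma19} obtained expected $1/2$-regret $O(nk\sqrt T)$, and the same bound on the $\frac{k}{2k-1}$-regret for monotone functions.
Aggarwal~\cite{Agg26} raised the nonmonotone ratio to $\frac{k}{2k-1}$ for $k\ge5$ and to $\frac{\sqrt{17}-3}{2}$ for $k=3,4$, again with regret of order $\sqrt T$.
Chen~\cite{Chen26} proved that, for fixed $k\ge2$, any constant ratio above $\frac{k}{2k-1}$ requires exponentially many queries, even offline and for monotone functions.
This leaves the question of how small the regret can be at that ratio.

\subsection{Our contribution}
We answer this question up to an absolute constant factor.
\begin{itemize}
\item For monotone functions with $k\ge2$, and for nonmonotone functions with $k\ge5$, we give a polynomial-time algorithm with expected $\frac{k}{2k-1}$-regret $O(n\log k)$ against an adaptive adversary (Corollary~\ref{cor:main}).
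It does not need to know $T$.
\item For nonmonotone functions with $k=3,4$, we obtain regret $O(n/\varepsilon)$ at the ratio $\frac{\sqrt{17}-3}{2}-\varepsilon$ (Theorem~\ref{thm:small}).
Hence the $1/2$-regret $O(nk\sqrt T)$ of~\cite{Soma19} improves to $O(n\log k)$ for every $k\ge3$.
\item Every algorithm, efficient or not, has $\frac{k}{2k-1}$-regret $\Omega(\min\{T,n\log k\})$.
For $k\ge3$ the same holds for the $1/2$-regret (Theorem~\ref{thm:lower}).
\end{itemize}
Our horizon-free algorithm spends time polynomial in $n$, $k$ and $t$ in round $t$.
If it is limited to $O(nk)$ queries per round, as in~\cite{Soma19}, its regret against an oblivious adversary is $O(\sqrt{nT\log k})$.
The absolute constants are large and we have not optimized them.
We do not treat nonmonotone functions with $k\le2$.

The algorithm keeps a weight vector $w_j$ on the labels of each element $j$ and updates it by multiplicative weights.
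It plays a product distribution $p$ determined by the weights.
Let $c=1-1/k$, and let $F$ be the multilinear extension of the current function $f$.
The known analyses produce a gain vector $g$ such that, for every $o\in[k]^V$,
\begin{equation}\label{eq:old}
f(o)-(1+c)F(p)\le\sum_{j\in V}\bigl(g_{j,o_j}-\ip{w_j,g_j}\bigr).
\end{equation}
With learning rate $\eta$, multiplicative weights pays $n\ln k/\eta$ once, and $\eta$ times the variance of $g$ in every round.
The second payment is the source of $\sqrt T$.
The usual gain vector leaves no room to absorb it.
For example, take $n=1$, uniform weights, $f(x)=\one[x=1]$ and $o=1$.
Then $g=(c,0,\dots,0)$, and both sides of \eqref{eq:old} equal $c^2$.

We create room by choosing a different $g$.
Every suitable increasing path in the domain of $F$ gives a linear upper bound on $f$, and the path may be chosen \emph{after} $f$ is revealed.
We perturb the segment from $0$ to $p$ in two ways.
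We speed up the labels whose average marginal value along the segment is relatively large.
Shortly before the end, we slow down the labels whose marginal value at $p$ is positive.
The two changes together improve \eqref{eq:old} by a constant multiple of the variance of the new gain vector (Theorem~\ref{thm:key}).
A constant learning rate then gives bounded regret.

\subsection{Related work}
Offline $k$-submodular maximization was studied by Ward and \v{Z}ivn\'y~\cite{WZ16}.
Iwata, Tanigawa, and Yoshida~\cite{ITY16} obtained the ratio $1/2$, and $\frac{k}{2k-1}$ for monotone functions.
Oshima~\cite{Oshima21} went beyond $1/2$ for $k\ge3$ and reached $\frac{\sqrt{17}-3}{2}$ for $k=3$.
These analyses move an optimal solution step by step to the output, as in the double greedy algorithm~\cite{BFNS15}.

The closest work to ours is that of Soma~\cite{Soma19} and Aggarwal~\cite{Agg26}.
From~\cite{Agg26} we take inequality \eqref{eq:old}, the cone $Q$ of Section~\ref{sec:pre}, and the idea of paying for each label by a nonnegative coefficient vector.
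Our Lemmas~\ref{lem:path} and~\ref{lem:rule} are versions of his structural comparison and block rule.
We prove them in the form that we need.
The perturbed path and the variance term are the new ingredients.

For online submodular maximization, Roughgarden and Wang~\cite{RW18} obtained $1/2$-regret $O(n\sqrt T)$.
Harvey, Liaw, and Soma~\cite{HLS20} improved this to $O(\sqrt{nT})$ by bounding the regret of all elements together, which we also do.
Giving up part of the ratio is a known way to get bounded regret.
For $k$-submodular functions, the results of Quinn and Aggarwal~\cite{QA26} give regret $O(n^2k/\varepsilon^2)$ at distance $\varepsilon$ below the ratios of~\cite{Agg26}, even with bandit feedback.
This yields $1/2$-regret $O(n^2k^3)$ for $k\ge3$, but no horizon-free bound at $\frac{k}{2k-1}$.

\subsection{Organization}
Section~\ref{sec:pre} collects basic facts.
Section~\ref{sec:main} proves the upper bound at the ratio $\frac{k}{2k-1}$.
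Section~\ref{sec:small} deals with nonmonotone functions for $k=3,4$, and Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Throughout, $k\ge2$.
Let $\caS$ be the probability simplex in $\bbR^k$, let $u=(1/k,\dots,1/k)$, and let $e_i$ be the $i$th unit vector.
The operations $v^+=\max\{v,0\}$, $\abs v$ and $v^2$ act entrywise, as do inequalities between vectors.
A vector $z\in\bbR^{V\times[k]}$ has \emph{blocks} $z_j\in\bbR^k$ and entries $z_{ji}$.
We often write a pair $(j,i)$ as one index $a$.
For $w\in\caS^V$ and $g\in\bbR^{V\times[k]}$, put
\[
\Var_w(g)=\sum_{j\in V}\sum_{i\in[k]}w_{ji}\bigl(g_{ji}-\ip{w_j,g_j}\bigr)^2 .
\]
All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.
Running time counts oracle calls and operations on real numbers.

\subsection{$k$-submodular functions}
For $x,y\in(k+1)^V$, write $x\preceq y$ if $y_j=x_j$ whenever $x_j\ne0$.
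If $x_j=0$, let $\Delta_jf(x)\in\bbR^k$ be the vector whose $i$th entry is the change in $f$ when $x_j$ is set to $i$.
By~\cite{WZ16}, $f$ is $k$-submodular if and only if it has the following two properties.
\begin{description}
\item[Orthant submodularity] $\Delta_jf(x)\ge\Delta_jf(y)$ whenever $x\preceq y$ and $y_j=0$.
\item[Pairwise monotonicity] Any two entries of $\Delta_jf(x)$ with distinct indices have a nonnegative sum.
\end{description}
The function is \emph{monotone} if always $\Delta_jf(x)\ge0$.
By pairwise monotonicity, every $k$-submodular function has a maximizer in $[k]^V$.
This applies to $\sum_tf_t$, so we only consider comparators $o\in[k]^V$.

We handle the \emph{monotone case} and the \emph{general case} together by means of two cones.
In the monotone case let $P=Q=\bbR^k_+$.
In the general case let
\[
P=\{b\in\bbR^k: b_i+b_{i'}\ge0\ (i\ne i')\},\qquad
Q=\Bigl\{v\in\bbR_+^k: 2v_i\le\textstyle\sum_{i'}v_{i'}\ (i\in[k])\Bigr\}.
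\]
In both cases $\Delta_jf(x)\in P$ and $u\in Q$.
We repeatedly use the following observation:
\begin{equation}\label{eq:oneneg}
\text{if $b\in P$ has an entry $-r<0$, then all its other entries are at least $r$.}
\end{equation}
In particular, $\ip{v,b}\ge0$ for $v\in Q$ and $b\in P$.

\subsection{The multilinear extension}
Let $\caD=\{z\in\bbR_+^{V\times[k]}:\sum_iz_{ji}\le1\ (j\in V)\}$.
We write $X\sim z$ if the entries $X_j$ are independent, $X_j=i$ with probability $z_{ji}$, and $X_j=0$ with the remaining probability.
Let $\one_x\in\caD$ be the point for which $X=x$ surely, and let $X_{-j}$ be $X$ with its $j$th entry set to $0$.

The multilinear extension of a $k$-submodular function $f:(k+1)^V\to[0,1]$ is $F(z)=\E_{X\sim z}f(X)$; see~\cite{ZHW25}.
It is affine in each block, and its gradient in block $j$ is $\nabla_jF(z)=\E\,\Delta_jf(X_{-j})$.
Hence $\nabla_jF(z)\in P\cap[-1,1]^k$.
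By orthant submodularity, $z\le z'$ implies $\nabla F(z)\ge\nabla F(z')$.

\begin{lemma}\label{lem:pos}
For every $z\in\caD$, we have $\sum_az_a(\partial_aF(z))^+\le1$.
\end{lemma}
\begin{proof}
Obtain $z'$ from $z$ by setting to zero all entries with $\partial_aF(z)>0$.
On the segment from $z'$ to $z$, the gradient is at least $\nabla F(z)$.
Thus $1\ge F(z)-F(z')\ge\ip{z-z',\nabla F(z)}$.
\end{proof}

\subsection{Multiplicative weights}
We use the standard second-order bound for exponential weights; see~\cite{CMS07}.

\begin{lemma}\label{lem:mw}
Let $0<\eta\le1/6$ and $\hat g_1,\dots,\hat g_T\in[-3,3]^{V\times[k]}$.
Define $w_t\in\caS^V$ by $w_{1,j}=u$ and $w_{t+1,ji}\propto w_{t,ji}\exp(\eta\hat g_{t,ji})$.
Put $\hat r_{t,ji}=\hat g_{t,ji}-\ip{w_{t,j},\hat g_{t,j}}$.
Then, for every $o\in[k]^V$,
\[
\sum_{t\in[T]}\sum_{j\in V}\hat r_{t,j,o_j}\le\frac{n\ln k}{\eta}+\eta\sum_{t\in[T]}\Var_{w_t}(\hat g_t).
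\]
\end{lemma}
\begin{proof}
Since $\exp(y)\le1+y+y^2$ for $\abs y\le1$,
\[
\ln\frac{w_{t+1,j,o_j}}{w_{t,j,o_j}}
=\eta\hat r_{t,j,o_j}-\ln\sum_iw_{t,ji}\exp(\eta\hat r_{t,ji})
\ge\eta\hat r_{t,j,o_j}-\eta^2\sum_iw_{t,ji}\hat r_{t,ji}^2 .
\]
For each $j$, the left-hand sides sum over $t$ to at most $\ln k$.
\end{proof}

\section{Bounded $\frac{k}{2k-1}$-regret for $k$-submodular maximization}\label{sec:main}
In the next two subsections, $f:(k+1)^V\to[0,1]$ is a fixed $k$-submodular function with extension $F$.
All weight vectors have positive entries.

\subsection{Selection rules}\label{sec:rules}
\begin{definition}
Let $q\in\bbR^k_+$ satisfy $\sum_iq_i\le1$.
A nonnegative $k\times k$ matrix $K$ with rows $K^1,\dots,K^k$ is \emph{admissible for $q$} if $K^i+q-e_i\in Q$ for all $i\in[k]$.
\end{definition}

Admissible matrices turn a path into a linear upper bound on $f$.

\begin{lemma}\label{lem:path}
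Let $q:[0,1]\to\caD$ be piecewise constant, and put $z(s)=\int_0^sq(s')\,ds'$.
For $j\in V$, let $K_j(s)$ be piecewise constant and admissible for $q_j(s)$.
Define
\begin{equation}\label{eq:g}
g_j=\int_0^1K_j(s)\nabla_jF(z(s))\,ds .
\end{equation}
Then $f(o)\le F(z(1))+\sum_jg_{j,o_j}$ for every $o\in[k]^V$.
\end{lemma}
\begin{proof}
The path $h(s)=z(s)+(1-s)\one_o$ lies in $\caD$, goes from $\one_o$ to $z(1)$, and satisfies $h(s)\ge z(s)$.
We use admissibility, and then $K_j(s)\ge0$, to get
\[
-\frac{d}{ds}F(h(s))=\sum_j\ip{e_{o_j}-q_j(s),\nabla_jF(h(s))}
\le\sum_j\ip{K_j^{o_j}(s),\nabla_jF(h(s))}
\le\sum_j\ip{K_j^{o_j}(s),\nabla_jF(z(s))}.
\]
Integrating over $[0,1]$ gives the claim.
\end{proof}

Next we find a label distribution and an admissible matrix whose average row is small.
Let $c_*=(\sqrt{17}-1)/4=0.7807\ldots$ be the positive root of $2c^2+c=2$.

\begin{lemma}[cf.~\cite{Agg26}]\label{lem:rule}
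Let $w\in\caS$ and $c\in(0,1]$ satisfy $\sum_iw_i/(c+w_i)\le1$.
In the general case, assume also that $k\ge3$ and $c\ge c_*$.
In polynomial time we can find $p\in\caS$ and a matrix $K$ admissible for $p$, with row sums at most $2$, such that $K^\top w\le cp$.
\end{lemma}
\begin{proof}
Let $p_i=\max\{w_i/(c+w_i),\tau\}$, where $\tau\in[0,1/k]$ is chosen so that $p\in\caS$.
The numbers $\phi_i=cp_i-w_i(1-p_i)$ are nonnegative, and $\phi_i>0$ only if $p_i=\tau$.
Let $\Phi=\sum_i\phi_i$.
In the monotone case, take $K^i=(1-p_i)e_i$.

In the general case, let $r_i=(2\max_{m\ne i}p_m+p_i-1)^+$.
We show below that
\begin{equation}\label{eq:M}
M:=\sum_iw_i(1-p_i+r_i)=\sum_iw_i\max\Bigl\{1-p_i,\ 2\max_{m\ne i}p_m\Bigr\}\le c .
\end{equation}
Equivalently, $\sum_iw_ir_i\le\Phi$.
Set $K^i=(1-p_i)e_i+r_i\phi/\Phi$, omitting the last term if $r_i=0$.
Then $K^\top w\le cp$, and the row sums are at most $2$.
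If $r_i=0$, then $K^i+p-e_i=p-p_ie_i\in Q$.
If $r_i>0$, let $m\ne i$ maximize $p_m$.
We have $p_m>\tau$, since otherwise $2p_m+p_i\le(k-1)\tau+p_i\le1$.
So $\phi_m=0$.
The nonnegative vector $K^i+p-e_i$ therefore has $m$th entry $p_m$ and total sum $2p_m$, and it lies in $Q$.

To prove \eqref{eq:M}, order the labels so that $w_1\ge\dots\ge w_k$, and hence $p_1\ge\dots\ge p_k$.
Then $r_2=\max_ir_i$, so we may assume $r_2>0$.
It follows that $p_1>1/3\ge\tau$ and $w_1(1-p_1)=cp_1$.

\emph{Case 1: $p_2=\tau$ or $p_1\ge1/2$.}
Here $2p_1\ge1-p_i$ for all $i\ge2$.
We claim that $r_1=0$.
This is clear if $p_2=\tau$.
Otherwise $w_1\ge c$ and $p_2=w_2/(c+w_2)\le1-c$.
Since $c\ge c_*$, we get $2p_2\le2(1-c)\le c/(1+c)\le1-p_1$, as claimed.
Thus $M=cp_1+2p_1(1-w_1)$.
The bound $M\le c$ is equivalent to $2w_1(1-w_1)\le c^2$, which holds because $c^2>1/2$.

In the remaining cases, $1/3<p_1<1/2$ and $w_2=cp_2/(1-p_2)$.
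The labels $i\ge3$ contribute at most $1-\sigma$ to $M$, where $\sigma=w_1+w_2$.

\emph{Case 2: $r_1=0$.}
From $p_2>1-2p_1$ we get $w_2\ge c(1-2p_1)/(2p_1)$.
Hence
\[
M\le cp_1+2p_1w_2+1-\sigma\le1-c\,\psi(p_1),\qquad\text{where}\quad\psi(y)=\frac1{1-y}+\frac1{2y}+y-3 .
\]
The function $\psi$ is convex, with $\psi(3/8)=37/120$ and $\psi'(3/8)=1/225$.
So $\psi>0.3$ on $[1/3,1/2]$, and $M\le1-0.3c\le c$.

\emph{Case 3: $r_1>0$.}
Now $p_1+p_2>2/3$, and the convexity of $y/(1-y)$ gives $\sigma\ge c$.
Using $w_1w_2\le\sigma^2/4$,
\[
M\le2w_1p_2+2w_2p_1+1-\sigma
=\frac{2w_1w_2(2c+\sigma)}{c^2+c\sigma+w_1w_2}+1-\sigma
\le\frac{2\sigma^2}{2c+\sigma}+1-\sigma .
\]
The last expression is convex in $\sigma\in[c,1]$.
Its endpoint values are $1-c/3$ and $2/(2c+1)$, and both are at most $c$.
\end{proof}

If Lemma~\ref{lem:rule} applies with a smaller constant than we need, the difference pays for a second moment.

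\begin{lemma}\label{lem:margin}
Let $c\in[1/2,1]$ and $\mu>0$, and suppose that $w$ and $c-\mu$ satisfy the assumptions of Lemma~\ref{lem:rule}.
In polynomial time we can find $p\ge\mu u/4$ with $\sum_ip_i\le1$ and a matrix $K$ admissible for $p$, with row sums at most $3$, such that $K^\top w\le p$ and
\begin{equation}\label{eq:margin}
\ip{w,Kb}\le c\ip{p,b}-\frac{\mu}{150}\ip{w,(Kb)^2}\qquad\text{for all }b\in P\cap[-1,1]^k .
\end{equation}
\end{lemma}
\begin{proof}
Take $(\tilde p,\tilde K)$ from Lemma~\ref{lem:rule} with the constant $c-\mu$.
Put
\[
c'=c-\frac{\mu}{50},\qquad d=\frac{c'\tilde p-\tilde K^\top w}{1+c'},\qquad p'=\tilde p-d,\qquad p=p'+\frac\mu4u,\qquad K^i=\tilde K^i+d .
\]
We have $0.49\mu\tilde p\le d\le\tilde p$.
So $p'\ge0$, $\sum_ip_i\le1$, and the row sums of $K$ are at most $3$.
The matrix $K$ is admissible for $p$ because $K^i+p=\tilde K^i+\tilde p+\mu u/4$.
The choice of $d$ gives $K^\top w=c'p'\le p$.

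Let $b\in P\cap[-1,1]^k$.
If $b$ has an entry $-r<0$, then $k\ge3$, and \eqref{eq:oneneg} gives $\ip{u,b}\ge r/3$.
So in all cases $\ip{p'+6u,b}\ge\ip{p',\abs b}$.
Since $c/4\ge6/50$ and $\ip{u,b}\ge0$,
\[
\ip{cp-K^\top w,b}=\frac{\mu}{50}\ip{p',b}+\frac{c\mu}{4}\ip{u,b}
\ge\frac\mu{50}\ip{p',\abs b}\ge\frac{\mu}{50}\ip{w,K\abs b}\ge\frac{\mu}{150}\ip{w,(Kb)^2}.\qedhere
\]
\end{proof}

For the rest of Section~\ref{sec:main}, we assume either the monotone case with $k\ge2$ or the general case with $k\ge5$.
We fix
\[
c=1-1/k,\qquad\mu=10^{-5},\qquad\Lambda=4(1+8/\mu).
\]
Given $w\in\caS^V$, let $\rho_j$ be the Euclidean distance from $w_j$ to $u$, and let $\ell_j=1-\sum_iw_{ji}/(c+w_{ji})$.
Apply the identity $\frac1{1+y}=1-y+\frac{y^2}{1+y}$ with $y=w_{ji}-1/k$, so that $1+y=c+w_{ji}$.
This gives
\begin{equation}\label{eq:ell}
\ell_j=\sum_i\frac{c}{c+w_{ji}}\Bigl(w_{ji}-\frac1k\Bigr)^2\in\Bigl[\frac{\rho_j^2}{3},\ \rho_j^2\Bigr].
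\end{equation}
Call $j$ \emph{flat} if $\rho_j\le1/100$, and let $A$ be the set of flat elements.
We define the \emph{action} $p=p(w)\in\caD$ block by block.
\begin{itemize}
\item If $j\notin A$, then $\sum_iw_{ji}/(c-\mu+w_{ji})\le\frac{c}{c-\mu}(1-\ell_j)\le1$.
In the general case we also have $c-\mu>c_*$.
Let $(p_j,K_j)$ be given by Lemma~\ref{lem:margin}.
\item If $j\in A$, define $p_j\in\caS$ by $p_{ji}=\dfrac{w_{ji}}{(1-\ell_j)(c+w_{ji})}$.
\end{itemize}
For flat $j$, we have $p_{ji}-\frac1k=\ell_jp_{ji}+\frac{c}{c+w_{ji}}(w_{ji}-\frac1k)$.
Consequently
\begin{equation}\label{eq:flat}
\abs{p_{ji}-1/k}\le2\rho_j,\qquad w_{ji}\le2p_{ji},\qquad w_{ji}\le0.51\qquad(j\in A).
\end{equation}
In the general case, all entries of flat blocks $w_j$ and $p_j$ are at most $0.22$.
So \eqref{eq:oneneg} gives, in both cases,
\begin{equation}\label{eq:flat2}
\ip{w_j,b}\ge\tfrac12\ip{w_j,\abs b},\qquad\ip{p_j,b^2}\le2\ip{p_j,(b^+)^2}\qquad(j\in A,\ b\in P).
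\end{equation}

\subsection{A linearization that pays for its variance}
The flat elements have no fixed margin, and we perturb the path only in their blocks.
Let $I=A\times[k]$.
For vectors $v,v'$ defined at least on $I$, write
\[
\ip{v,v'}_p=\sum_{a\in I}p_av_av'_a,\qquad\norm v^2=\ip{v,v}_p .
\]
Define the centering map $\Pi$ by
\[
(\Pi v)_{ji}=(c+w_{ji})v_{ji}-\sum_{i'}p_{ji'}(c+w_{ji'})v_{ji'}\qquad((j,i)\in I).
\]
It satisfies $\norm{\Pi v}\le2\norm v$ and $\ip{p_j,(\Pi v)_j}=0$ for $j\in A$.
The gradients along the unperturbed segment are
\[
\beta(s)=\nabla F(sp),\qquad\bar\beta=\int_0^1\beta(s)\,ds,\qquad\gamma=\beta(1).
\]
The algorithm only has estimates of $\bar\beta$ and $\gamma$.
Let $\hat\beta,\hat\gamma\in[-1,1]^I$ be arbitrary, and define
\[
\caE=\norm{\hat\beta-\bar\beta}^2+\norm{\hat\gamma-\gamma}^2,\qquad
\xi=\frac{\Pi\hat\beta}{1000\Lambda},\qquad\delta=\frac{\hat\gamma^+}{10\Lambda},\qquad m=\abs\xi+\delta .
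\]
For $0<\kappa\le1/50$, the \emph{perturbed path} is given by
\begin{equation}\label{eq:q}
\begin{aligned}
q_{ji}(s)&=p_{ji}\bigl(1+\kappa\xi_{ji}-\kappa\one[s>1-\delta_{ji}]\bigr),&\quad K_j^i(s)&=(1-q_{ji}(s))e_i&\quad&(j\in A),\\
q_j(s)&=p_j,& K_j(s)&=K_j&&(j\notin A).
\end{aligned}
\end{equation}
We have $0.9p\le q(s)\le1.1p$, and $q(s)\in\caD$ because $\xi$ is centered.
For flat $j$, we have $K_j^i(s)+q_j(s)-e_i=q_j(s)-q_{ji}(s)e_i\ge0$.
In the general case this vector lies in $Q$, since $2q_{ji'}(s)+q_{ji}(s)\le3\cdot1.1\cdot0.22<0.9$ and the entries of $q_j(s)$ sum to at least $0.9$.
So Lemma~\ref{lem:path} applies.
Let $z(s)$ and $g$ be as in that lemma.

The following theorem is the core of the paper.

\begin{theorem}\label{thm:key}
There is an absolute constant $C\ge1$ such that, for every $o\in[k]^V$,
\[
f(o)-(1+c)F(p)\le\sum_{j\in V}\bigl(g_{j,o_j}-\ip{w_j,g_j}\bigr)-\frac{\kappa}{C}\Var_w(g)+3\kappa\caE .
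\]
\end{theorem}

We will show that the perturbation gains order $\kappa\norm m^2$ in the first-order terms and loses only order $\kappa^2\norm m^2$ in the others.
We start with a Hessian bound that does not depend on $n$ or $k$.

\begin{lemma}\label{lem:hess}
Let $s\in(0,1]$, and let $y\in\caD$ satisfy $y\ge sp/2$.
Then, for every $a\in V\times[k]$,
\[
\sum_{a'\in V\times[k]}p_{a'}\abs{\partial_a\partial_{a'}F(y)}\le\Lambda/s .
\]
\end{lemma}
\begin{proof}
Every block $p_l$ has mass at least $\mu/8$ outside any single label.
By \eqref{eq:oneneg}, $\ip{p_l,\abs b}\le(1+8/\mu)\ip{p_l,b^+}$ for $b\in P$.
Let $a=(j,i)$, and obtain $y^0$ and $y^1$ from $y$ by replacing block $j$ with $0$ and $e_i$, respectively.
For $y'\in\{y^0,y^1\}$, Lemma~\ref{lem:pos} gives
\[
\sum_{l\ne j}\ip{p_l,\abs{\nabla_lF(y')}}\le\Bigl(1+\frac8\mu\Bigr)\frac2s\sum_{l\ne j}\ip{y'_l,(\nabla_lF(y'))^+}\le\frac{\Lambda}{2s}.
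\]
The claim follows because $\partial_a\nabla_jF=0$ and $\partial_a\nabla_lF(y)=\nabla_lF(y^1)-\nabla_lF(y^0)$ for $l\ne j$.
\end{proof}

\begin{lemma}\label{lem:second}
Let $R(s)=\nabla F(z(s))-\beta(s)$.
Then
\begin{align}
\norm{R(s)}&\le\kappa\Lambda\norm m\qquad(0\le s\le1),\label{eq:R1}\\
\sum_{a\in I}p_a\int_{1-\delta_a}^1\abs{R_a(s)}\,ds&\le\kappa\Lambda\norm m^2,\label{eq:R2}\\
\abs{F(z(1))-F(p)-\ip{\gamma,z(1)-p}}&\le\kappa^2\Lambda\norm m^2.\label{eq:R3}
\end{align}
\end{lemma}
\begin{proof}
We have $R(0)=0$, so fix $s>0$.
The vector $z(s)-sp$ vanishes outside $I$.
For $a\in I$, the inequality $(s-1+\delta_a)^+\le s\delta_a$ gives
\begin{equation}\label{eq:dev}
\abs{z_a(s)-sp_a}\le\kappa sp_am_a .
\end{equation}
For $y$ on the segment from $sp$ to $z(s)$, consider the $I\times I$ matrix with entries $sp_ap_{a'}\abs{\partial_a\partial_{a'}F(y)}/\Lambda$.
It is symmetric and nonnegative.
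By Lemma~\ref{lem:hess}, its $a$th row sums to at most $p_a$.
Its average $W=W(s)$ over the segment has the same properties.
Integrating the Hessian along the segment and using \eqref{eq:dev}, we obtain
\[
p_a\abs{R_a(s)}\le\kappa\Lambda\sum_{a'\in I}W_{aa'}m_{a'}\qquad(a\in I).
\]
By Cauchy--Schwarz, $p_aR_a(s)^2\le\kappa^2\Lambda^2\sum_{a'}W_{aa'}m_{a'}^2$.
Summing over $a$ proves \eqref{eq:R1}.

For \eqref{eq:R2}, put $r=1-s$ and use $m_{a'}\le r+(m_{a'}-r)^+$ to get
\[
\sum_{a:\,\delta_a>r}\ \sum_{a'}W_{aa'}m_{a'}\le r\sum_{a:\,\delta_a>r}p_a+\sum_{a'}p_{a'}(m_{a'}-r)^+ .
\]
The integral of the right-hand side over $r\in[0,1]$ is at most $\frac12\norm\delta^2+\frac12\norm m^2\le\norm m^2$.

Finally, Taylor's formula and \eqref{eq:dev} bound the left-hand side of \eqref{eq:R3} by $\kappa^2\Lambda\sum_{a,a'}W_{aa'}(1)m_am_{a'}$.
This is at most $\kappa^2\Lambda\norm m^2$, since $2m_am_{a'}\le m_a^2+m_{a'}^2$.
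\end{proof}

The next lemma bounds the first-order effect of the perturbation $d(s)=q(s)-p$.

\begin{lemma}\label{lem:first}
We have
\[
L:=\frac1\kappa\int_0^1\sum_{a\in I}d_a(s)\bigl[(1+c)\gamma_a-(c+w_a)\beta_a(s)\bigr]\,ds\le-\frac\Lambda4\norm m^2+2\caE .
\]
\end{lemma}
\begin{proof}
Write $L=L_\delta+L_\xi$ according to the two perturbations in \eqref{eq:q}.

By Lemma~\ref{lem:hess}, $\abs{\beta_a'(s)}\le\Lambda/s$.
So $\beta_a(s)\le\gamma_a+2\Lambda(1-s)$ for $s\ge1/2$.
We also have $\delta_a<1/2$, $1-w_a\ge0.4$, and $\delta_a\hat\gamma_a=10\Lambda\delta_a^2$.
Therefore
\begin{align*}
\int_{1-\delta_a}^1\bigl[(1+c)\gamma_a-(c+w_a)\beta_a(s)\bigr]\,ds
&\ge(1-w_a)\delta_a\gamma_a-2\Lambda\delta_a^2\\
&\ge2\Lambda\delta_a^2-\delta_a\abs{\hat\gamma_a-\gamma_a}
\ \ge\ \Lambda\delta_a^2-(\hat\gamma_a-\gamma_a)^2 .
\end{align*}
Multiplying by $-p_a$ and summing gives $L_\delta\le-\Lambda\norm\delta^2+\caE$.

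Since $\xi$ is centered, $L_\xi=(1+c)\ip{\xi,\gamma}_p-\ip{\xi,\Pi\bar\beta}_p$.
By \eqref{eq:flat2} and the definitions of $\delta$ and $\xi$,
\[
\norm\gamma\le2\norm{\gamma^+}\le20\Lambda\norm\delta+2\norm{\hat\gamma-\gamma},\qquad
\ip{\xi,\Pi\bar\beta}_p\ge1000\Lambda\norm\xi^2-2\norm\xi\norm{\hat\beta-\bar\beta}.
\]
The inequality of arithmetic and geometric means now yields
\begin{align*}
L_\xi&\le-1000\Lambda\norm\xi^2+40\Lambda\norm\xi\norm\delta+4\norm\xi\norm{\hat\gamma-\gamma}+2\norm\xi\norm{\hat\beta-\bar\beta}\\
&\le-(200\Lambda-5)\norm\xi^2+\frac\Lambda2\norm\delta^2+\caE .
\end{align*}
Hence $L\le-\frac\Lambda2(\norm\xi^2+\norm\delta^2)+2\caE$.
To finish, use $\norm m^2\le2\norm\xi^2+2\norm\delta^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Put $G(s)=\nabla F(z(s))$ and $\bar G=\int_0^1G(s)\,ds$.
Each block of $\bar G$ lies in $P\cap[-1,1]^k$.
Let
\[
S=\frac16\sum_{j\in A}\rho_j^2\ip{w_j,\bar G_j^2}+\frac{\mu}{150}\sum_{j\notin A}\ip{w_j,g_j^2}.
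\]

\emph{The mean of $g$.}
For $j\notin A$ we have $g_j=K_j\bar G_j$, and \eqref{eq:margin} gives
\[
\ip{w_j,g_j}\le c\int_0^1\ip{q_j(s),G_j(s)}\,ds-\frac{\mu}{150}\ip{w_j,g_j^2}.
\]
For $j\in A$, the definition of $p_j$ gives the identity
\[
w_{ji}(1-q_{ji}(s))=cq_{ji}(s)-(c+w_{ji})d_{ji}(s)-\frac{\ell_j}{1-\ell_j}w_{ji}.
\]
Multiply it by $G_{ji}(s)$, integrate, and sum over $i$.
The left-hand side becomes $\ip{w_j,g_j}$.
For the last term, \eqref{eq:ell} and \eqref{eq:flat2} give $\frac{\ell_j}{1-\ell_j}\ip{w_j,\bar G_j}\ge\frac16\rho_j^2\ip{w_j,\bar G_j^2}$.
Now sum over all $j\in V$, and use $\int_0^1\ip{q(s),G(s)}\,ds=F(z(1))-F(0)\le F(z(1))$.
We obtain
\[
F(z(1))+\sum_j\ip{w_j,g_j}\le(1+c)F(z(1))-\int_0^1\sum_{a\in I}(c+w_a)d_a(s)G_a(s)\,ds-S .
\]
On the right-hand side, replace $F(z(1))$ by $F(p)+\int_0^1\ip{\gamma,d(s)}\,ds$.
By \eqref{eq:R3}, this costs at most $2\kappa^2\Lambda\norm m^2$.
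Then replace $G(s)$ by $\beta(s)$.
By \eqref{eq:R1} and \eqref{eq:R2}, this costs at most
\[
2\kappa\norm\xi\int_0^1\norm{R(s)}\,ds+2\kappa\sum_{a\in I}p_a\int_{1-\delta_a}^1\abs{R_a(s)}\,ds\le4\kappa^2\Lambda\norm m^2 .
\]
Using Lemma~\ref{lem:first}, $\kappa\le1/50$ and $\Lambda\ge8$, we conclude that
\begin{equation}\label{eq:mean}
\begin{aligned}
F(z(1))+\sum_j\ip{w_j,g_j}-(1+c)F(p)&\le\kappa L+6\kappa^2\Lambda\norm m^2-S\\
&\le-\kappa\bigl(\norm m^2+S\bigr)+2\kappa\caE .
\end{aligned}
\end{equation}

\emph{The variance of $g$.}
Let $a=(j,i)\in I$, and put $\bar R=\bar G-\bar\beta$.
By \eqref{eq:g} and \eqref{eq:q}, $\abs{g_a-(1-p_a)\bar G_a}\le\int_0^1\abs{d_a(s)}\,ds\le m_a$.
By \eqref{eq:flat},
\[
\abs{(1-p_a)-c(c+w_a)}\le\abs{p_a-1/k}+\abs{w_a-1/k}\le3\rho_j .
\]
By the definition of $\xi$, we have $c(c+w_a)\hat\beta_a=1000c\Lambda\xi_a+\nu_j$, where $\nu_j$ does not depend on $i$.
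These three facts give
\[
\abs{g_a-\nu_j}\le m_a+3\rho_j\abs{\bar G_a}+2\abs{\bar R_a}+2\abs{\hat\beta_a-\bar\beta_a}+1000\Lambda\abs{\xi_a}.
\]
We square this bound and use $w_a\le2p_a$, together with $\norm{\bar R}\le\Lambda\norm m$ from \eqref{eq:R1}.
A variance is at most the second moment about any point, so
\begin{equation}\label{eq:var}
\Var_w(g)\le\sum_{(j,i)\in I}w_{ji}(g_{ji}-\nu_j)^2+\sum_{j\notin A}\ip{w_j,g_j^2}\le C\bigl(\norm m^2+S+\caE\bigr)
\end{equation}
for an absolute constant $C\ge1$.
By \eqref{eq:var}, the right-hand side of \eqref{eq:mean} is at most $-\frac\kappa C\Var_w(g)+3\kappa\caE$.
Adding the inequality of Lemma~\ref{lem:path} proves the theorem.
\end{proof}

\subsection{Main algorithm}
It remains to estimate $\bar\beta$, $\gamma$ and $g$ from the value oracle.
A \emph{scan} of a piecewise constant map $q:[0,1]\to\caD$ is the following experiment.
Independently for each $j$, draw a uniform time $s_j\in[0,1]$, and then a label $X_j\in\{0,\dots,k\}$ according to $q_j(s_j)$.
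Let $X^{<s}$ agree with $X$ on the elements $l$ with $s_l<s$, and be $0$ elsewhere.
The scan returns the times $s_j$ and the vectors $b_j=\Delta_jf(X^{<s_j})$.
It uses $O(nk)$ queries.
Given $s_j$, the entries of $X^{<s_j}$ other than $j$ are distributed according to $z(s_j)$, where $z(s)=\int_0^sq$.
Hence
\begin{equation}\label{eq:unbiased}
\E[b_j\mid s_j]=\nabla_jF(z(s_j)).
\end{equation}

\begin{algorithm}[h]
\caption{Bounded $\frac{k}{2k-1}$-regret for $k$-submodular maximization}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A learning rate $0<\eta\le\eta_0:=1/(50C)$ and sample sizes $N_1,N_2,\dots$
\STATE Set $w_j:=u$ for all $j\in V$, and $\kappa:=C\eta$.
\FOR{$t=1,2,\dots$}
\STATE Compute $p=p(w)$ as in Section~\ref{sec:rules}. Play $x_t\sim p$ and receive $f=f_t$.
\STATE Let $\hat\beta_j$ be the average of $b_j$ over $N_t$ scans of the constant map $p$ \ ($j\in A$).
\STATE Let $\hat\gamma_j$ be the average of $\Delta_jf(X_{-j})$ over $N_t$ samples $X\sim p$ \ ($j\in A$).
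\STATE Define $q(s)$ and $K_j(s)$ by \eqref{eq:q}.
\STATE Let $\hat g_j$ be the average of $K_j(s_j)b_j$ over $N_t$ scans of $q$ \ ($j\in V$).
\STATE Multiply each $w_{ji}$ by $\exp(\eta\hat g_{ji})$ and normalize each block.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every sample in Algorithm~\ref{alg:main} uses fresh randomness.
Round $t$ takes $O(N_tnk)$ queries and $N_t\cdot\mathrm{poly}(n,k)$ time.

\begin{lemma}\label{lem:sample}
In round $t$, given $w$ and $f$, we have $\E\,\caE\le5/N_t$.
Given also $\hat\beta$ and $\hat\gamma$, we have $\hat g\in[-3,3]^{V\times[k]}$, $\E\,\hat g=g$, and $\E\Var_w(\hat g)\le\Var_w(g)+18/N_t$.
\end{lemma}
\begin{proof}
Consider the increments of $f$ as the labels of a scan are added in order of time.
By orthant submodularity, the positive increments can only grow if all other elements are left out.
So they sum to at most $1$.
The negative increments then sum to at least $-2$.
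The label $X_j$ is independent of $b_j$ given $s_j$, and therefore
\begin{equation}\label{eq:tv}
\E\sum_j\ip{q_j(s_j),\abs{b_j}}\le3 .
\end{equation}
With $q\equiv p$, \eqref{eq:unbiased} and \eqref{eq:tv} give $\E\norm{\hat\beta-\bar\beta}^2\le3/N_t$.
For $X\sim p$, apply \eqref{eq:flat2}, and then Lemma~\ref{lem:pos} at the point $\one_X$:
\[
\E\sum_{j\in A}\ip{p_j,(\Delta_jf(X_{-j}))^2}\le2\,\E\sum_{j}\bigl(f(X)-f(X_{-j})\bigr)^+\le2 .
\]
Since $\hat\gamma$ is unbiased, $\E\norm{\hat\gamma-\gamma}^2\le2/N_t$.

The range of $\hat g$ follows from the bound on the row sums, and \eqref{eq:unbiased} gives $\E\,\hat g=g$.
For every $j$ we have $\ip{w_j,(K_j(s_j)b_j)^2}\le3\ip{p_j,\abs{b_j}}$.
This follows from $w_j\le2p_j$ if $j\in A$, and from $K_j^\top w_j\le p_j$ if $j\notin A$.
Since $p\le2q(s)$, \eqref{eq:tv} gives $\E\Var_w(\hat g-g)\le18/N_t$.
Finally, $\Var_w$ is a quadratic form, so $\E\Var_w(\hat g)=\Var_w(g)+\E\Var_w(\hat g-g)$.
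\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $k\ge5$, or that $k\ge2$ and all $f_t$ are monotone.
Let $H=\sum_{t\in[T]}1/N_t$.
Against an oblivious adversary, Algorithm~\ref{alg:main} satisfies
\[
\E\bigl[\regret_{k/(2k-1)}\bigr]\le\frac{n\ln k}{\eta}+O(\eta H).
\]
Against an adaptive adversary, the same bound holds with an additional term $O(n\sqrt{H\log k})$.
\end{theorem}
\begin{proof}
We attach the index $t$ to the quantities of round $t$.
Let $r_{t,ji}=g_{t,ji}-\ip{w_{t,j},g_{t,j}}$, and let $Y_{ji}=\sum_t(r_{t,ji}-\hat r_{t,ji})$.
Sum Theorem~\ref{thm:key} over the rounds and apply Lemma~\ref{lem:mw}.
Since $\kappa=C\eta$, every $o\in[k]^V$ satisfies
\begin{equation}\label{eq:sum}
\sum_t\bigl(f_t(o)-(1+c)F_t(p_t)\bigr)\le\frac{n\ln k}{\eta}
+\eta\sum_t\bigl(\Var_{w_t}(\hat g_t)-\Var_{w_t}(g_t)+3C\caE_t\bigr)+\sum_jY_{j,o_j}.
\end{equation}
By Lemma~\ref{lem:sample}, the middle term has expectation at most $(18+15C)\eta H$, and $\E\,Y_{ji}=0$.
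Also $\E f_t(x_t)=\E F_t(p_t)$, because $x_t$ is drawn from $p_t$ independently of $f_t$, given the past.
For an oblivious adversary, the best comparator $o$ is fixed in advance.
Taking expectations and dividing by $1+c=\frac{2k-1}{k}$ proves the first bound.

For an adaptive adversary, we bound the last term of \eqref{eq:sum} by $\sum_j\max_iY_{ji}$.
Condition on everything before the scans of $q$ in round $t$.
Then $r_{t,ji}-\hat r_{t,ji}$ is an average of $N_t$ independent variables in $[-12,12]$ with mean zero.
By Hoeffding's lemma, $\E\exp(\lambda Y_{ji})\le\exp(72\lambda^2H)$ for all $\lambda$.
Hence $\E\max_iY_{ji}\le\min_{\lambda>0}(\ln k/\lambda+72\lambda H)=O(\sqrt{H\log k})$.
\end{proof}

Taking $\eta=\eta_0$ and $N_t=t^2$, so that $H<2$, gives our main result.

\begin{corollary}\label{cor:main}
Suppose that $k\ge5$, or that $k\ge2$ and all $f_t$ are monotone.
There is a polynomial-time algorithm, which does not depend on $T$, whose expected $\frac{k}{2k-1}$-regret against an adaptive adversary is $O(n\log k)$.
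\end{corollary}

\begin{remark}
With a fixed sample size $N_t=N$ and $\eta=\min\{\eta_0,\sqrt{nN\ln k/T}\}$, the algorithm makes $O(Nnk)$ queries per round.
Its expected regret is $O(n\log k+\sqrt{nT\log k/N})$ against an oblivious adversary, and $O(n\log k+n\sqrt{T\log k/N})$ against an adaptive one.
The regret is always at most $T$, so for $N=1$ these bounds become $O(\sqrt{nT\log k})$ and $O(n\sqrt{T\log k})$.
\end{remark}

\section{Nonmonotone functions with three or four labels}\label{sec:small}
For $k=3,4$ we have $1-1/k<c_*$, so Lemma~\ref{lem:rule} only supports the ratio $1/(1+c_*)=\frac{\sqrt{17}-3}{2}$.
Below this ratio every element has a margin, and no perturbation is needed.

\begin{theorem}\label{thm:small}
Let $k\in\{3,4\}$ and $0<\varepsilon\le1/5$.
There is a polynomial-time algorithm whose expected $(\frac{\sqrt{17}-3}{2}-\varepsilon)$-regret against an adaptive adversary is $O(n/\varepsilon)$.
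Against an oblivious adversary, $O(n)$ queries per round suffice.
\end{theorem}
\begin{proof}
By \eqref{eq:ell} and $c_*>1-1/k$, every $w\in\caS$ satisfies $\sum_iw_i/(c_*+w_i)\le1$.
For every $j$, take $(p_j,K_j)$ from Lemma~\ref{lem:margin} with $c=c_*+\varepsilon$ and $\mu=\varepsilon$.
Run Algorithm~\ref{alg:main} with these blocks, with $A=\emptyset$ and $q\equiv p$, and with $\eta=\varepsilon/150$.

In each round $\hat g_j=K_j\hat b_j$, where $\hat b_j\in P\cap[-1,1]^k$ is the average of $b_j$ over the scans.
By \eqref{eq:unbiased}, $\E\sum_j\ip{p_j,\hat b_j}=F(p)-F(0)$.
Applying \eqref{eq:margin} to each $\hat b_j$ and taking expectations gives
\[
\sum_j\ip{w_j,g_j}\le cF(p)-\eta\,\E\Var_w(\hat g).
\]
Together with Lemma~\ref{lem:path}, this yields
\[
f(o)-(1+c)F(p)\le\sum_j\bigl(g_{j,o_j}-\ip{w_j,g_j}\bigr)-\eta\,\E\Var_w(\hat g).
\]
We sum over the rounds as in the proof of Theorem~\ref{thm:main}.
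The variance terms cancel in expectation.
So the expected $\frac1{1+c}$-regret against an oblivious adversary is at most $n\ln k/\eta$, even with $N_t=1$.
For an adaptive adversary, take $N_t=t^2$, which makes the additional term $O(n)$.
Finally, $\frac1{1+c}\ge\frac1{1+c_*}-\varepsilon$.
\end{proof}

\section{Lower bound}\label{sec:lower}
The lower bound applies the usual halving construction for expert problems to each element in turn.

\begin{theorem}\label{thm:lower}
Let $k\ge3$ and $\alpha\ge1/2$, or let $k=2$ and $\alpha\ge2/3$.
For every online algorithm and all $n$ and $T$, there is a fixed sequence of monotone $k$-submodular functions on which the expected $\alpha$-regret is $\Omega(\min\{T,n\log k\})$.
\end{theorem}
\begin{proof}
Let $h=\min\{k,3\}$ and $D=\lfloor\log_hk\rfloor\ge1$.
Identify $h^D$ of the labels with the strings in $[h]^D$.
For each $j$, draw $o_j$ independently and uniformly from these labels.
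Assign a different pair $(j,l)\in V\times[D]$ to each of the first $\min\{T,nD\}$ rounds.
In the round of $(j,l)$, let $f_t(x)=1$ if $x_j$ is a string with the same $l$th digit as $o_j$, and let $f_t(x)=0$ otherwise.
In all later rounds let $f_t=0$.

The marginal values of $f_t$ are nonnegative and do not depend on the other elements.
So $f_t$ is monotone and $k$-submodular.
In the round of $(j,l)$, the $l$th digit of $o_j$ is uniform and independent of the past.
The player therefore earns at most $1/h$ in expectation, while $o$ earns $1$.
The expected $\alpha$-regret is at least $(\alpha-1/h)\min\{T,nD\}\ge\frac16\min\{T,nD\}$.
Some fixed choice of $o$ does at least as well as this average.
\end{proof}

The $\alpha$-regret is nondecreasing in $\alpha$, and it is at most $T$ for $\alpha\le1$.
Combining Corollary~\ref{cor:main}, Theorem~\ref{thm:small} with $\varepsilon=1/20$, and Theorem~\ref{thm:lower} gives the following.

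\begin{corollary}
The optimal expected $\alpha$-regret is $\Theta(\min\{T,n\log k\})$, and it is attained in polynomial time, in each of the following cases:
\begin{itemize}
\item monotone functions, $k\ge2$, and $\alpha=\frac{k}{2k-1}$;
\item general functions, $k\ge5$, and $\alpha=\frac{k}{2k-1}$;
\item general functions, $k\ge3$, and $\alpha=\frac12$.
\end{itemize}
\end{corollary}

\end{document}
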